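# A STRUCTURE THEOREM AND SHARP ASYMPTOTICS FOR THE GAP OF DIVISIBLE SKIVING AND CUTTING STOCK INSTANCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the one-dimensional skiving stock problem, small items are joined to form as many objects of length at least $L$ as possible. We study the additive integrality gap in the divisible case, where every item length is $L/q$ for an integer denominator $q$. We prove that a gap of at least $1+\varepsilon$, with $0<\varepsilon\le1$, forces a rigid arithmetic structure. Put $\Lambda=\ln(e/\varepsilon)$. Apart from items of total length $O(\Lambda^3)L$, every denominator divides one of $O(\Lambda^2)$ consecutive positive integers of size $O(\Lambda^3/\varepsilon)$. This is a converse to a construction of Martinovic and Scheithauer. As the main application, the worst gap of divisible instances with $m$ item types, each supplied in total length at least $L$, is shown to be $1+m^{-(1+o(1))\log_2\ln m}$. More precisely, up to a factor $m^{o(1)}$, its excess over one is the reciprocal of the least integer with at least $m$ divisors. These results also hold for the divisible cutting stock problem. Finally, we prove the integer round-down property for weakly divisible skiving stock instances.

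**Keywords:** Cutting and Packing, Skiving Stock Problem, Additive Integrality Gap, Divisible Case.

## 1 INTRODUCTION

The one-dimensional skiving stock problem (SSP) [16] starts from $m$ item lengths $l_1>\dots>l_m$, available in quantities $b_1,\dots,b_m$, and a target length $L$. All data are positive integers. The task is to form a maximum number of disjoint groups of items, called objects, each of total length at least $L$. When most availabilities equal one, the problem is usually called dual bin packing or bin covering [1]. The name SSP is used when items come in larger quantities.

In the cutting stock problem (CSP) [5], the same items have to be distributed among a minimum number of groups of total length at most $L$. Both problems are $\mathcal{NP}$-hard, and both are usually approached through a pattern-based linear relaxation. This paper examines the error of that relaxation when the lengths satisfy divisibility conditions.

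## 2 BASIC DEFINITIONS AND NOTATION

Let $E=(m,l,L,b)$ be an instance. A *pattern* is a vector $a\in\mathbb Z_+^m$ with $l^\top a\ge L$. If $a^1,\dots,a^n$ are the componentwise minimal patterns, the optimal value of the SSP is

$$z^*(E)=\max\Big\{\sum_j x_j \;\Big|\; \sum_j x_ja^j\le b,\ x\in\mathbb Z_+^n\Big\}.$$

Allowing real $x\ge0$ gives the value $z_c^*(E)$. The *gap* is $\Delta(E)=z_c^*(E)-z^*(E)$, and $E$ has the *integer round-down property* (IRDP) if $\Delta(E)<1$.

For the CSP, patterns satisfy $l^\top a\le L$, and $\sum_jx_j$ is minimized subject to $\sum_jx_ja^j\ge b$. Its gap $\Delta^{CSP}(E)$ is the integer optimum minus the continuous one. To treat both problems together, we put

$$\Gamma(E):=\max\{\Delta(E),\Delta^{CSP}(E)\}.$$

**Definition 1.** An instance is *divisible* if all $q_i:=L/l_i$ are integers. We call $q_i$ the *denominator* of item type $i$.

A divisible instance will be scaled to $L=1$ and regarded as a finite multiset of unit fractions. The total length $v(S)$ of a multiset $S$ is its *volume*. Since $q_i$ items of type $i$ have total length exactly one, both relaxations have the value $v(E)$.

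**Definition 2.** A divisible instance is *well supplied* if $b_i\ge q_i$ for all $i$, and *residual* if $b_i<q_i$ for all $i$. Its *effective number of item types* is

$$\mu(E):=\sum_{i=1}^m\min\{1,b_i/q_i\}.$$

A residual instance is what remains after rounding down the continuous solution consisting of single-type patterns. We have $\mu(E)=m$ for well supplied instances and $\mu(E)=z_c^*(E)$ for residual ones.

Let $d(n)$ be the number of divisors of $n$, and let

$$H(K):=\min\{n\in\mathbb N\mid d(n)\ge K\}.$$

The values of $H$ are Ramanujan's highly composite numbers. Wigert's theorem [6, Theorem 317] gives $\max_{n\le x}d(n)=2^{(1+o(1))\ln x/\ln\ln x}$. Equivalently,

$$H(K)=K^{(1+o(1))\log_2\ln K}\qquad(K\to\infty).\tag{1}$$

Finally, $\|y\|$ is the distance from $y$ to the nearest integer. All constants implied by $O(\cdot)$ are absolute.

## 3 MOTIVATION AND CONTRIBUTIONS

For a long time, both gaps were conjectured to be less than two. This was disproved for the CSP in [13], and Ripatti [14] obtained gaps of order $\sqrt{\ln n/\ln\ln n}$ with $n$ items for both problems. A constant bound therefore requires some restriction on the instance.

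The divisible case is one of the best studied restrictions. Martinovic and Scheithauer proved $\Delta(E)<2$ for it [10], and later $\Delta(E)<3/2$ [11]. The best published bound known to us is $4/3$, due to Martinovic [9] and valid for both problems. On the other hand, divisible skiving instances can have gaps arbitrarily close to $22/21$ [10].

Our starting point is a construction of Martinovic and Scheithauer [12, Subsect. 6.2]. For coprime $\xi_1,\xi_2\ge2$, they use the denominators $\xi_1$, $\xi_2$ and $\xi_1\xi_2+1$, and obtain a gap $1+\varepsilon$ with $\varepsilon$ of order $1/(\xi_1\xi_2)$. Thus every denominator divides one of two consecutive integers of size about $1/\varepsilon$. It is natural to ask whether gaps above one can also arise without such a coincidence. We show that they cannot, once logarithmic losses are allowed. The results are as follows.

- Every divisible instance with $\Gamma(E)\ge1+\varepsilon$ consists, apart from a volume polylogarithmic in $1/\varepsilon$, of items whose denominators divide an integer from one short interval (Theorem 1). No condition is imposed on the number of types or on the availabilities.
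- For divisible instances with $\mu(E)\ge K$, the worst gap is $1+K^{o(1)}/H(K)$ (Theorem 2). The same holds for well supplied instances with $K$ types and for residual instances with LP value at least $K$. The general bounds in [12] grow with these two parameters. In these classes, the worst gap instead approaches one faster than any power of $1/K$.
- If no selection of the available items of a divisible instance has total length exactly $L$, then $\Gamma(E)\le1+\exp(1-c\,z_c^*(E)^{1/3})$ for an absolute constant $c>0$ (Corollary 1).
- Weakly divisible skiving instances have the IRDP (Theorem 3). This answers the question at the end of [12, Section 5]. The proof is elementary and independent of the other results.

The first three results are asymptotic. Their constants are large, and they do not lower the uniform bound $4/3$.

Our method is closest to work on unit fractions. Fourier estimates which depend on whether the denominators have multiples in a short interval go back to Croot [3]. Korsky [7], improving a bound of Erdős and Graham [4], combined Fourier analysis with the merging of equal fractions. He showed that, for large $K$, unit fractions with sum above $K$ have a subsum in $[1-\exp(-c\sqrt{K\ln K}),1]$. We use both ideas.

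Korsky's exponent is better than that of Corollary 1, but his theorem produces a single group. Our bounds require a precise partition of the *whole* supply, and selecting one group after another loses precision as the supply runs out. We therefore reserve small sets of items in advance for the final corrections, in the manner of absorption arguments. These sets are built adaptively, so that no assumption on the multiplicities is needed.

## 4 THE STRUCTURE OF DIVISIBLE INSTANCES WITH A GAP ABOVE ONE

### 4.1 Irreducible Instances

We use two operations, as is common for unit fractions (cf. [7, 9]):

- If a prime $p$ divides $q$, replace $p$ items of length $1/q$ by one item of length $p/q$.
- Delete an item of length one.

A divisible instance is *irreducible* if neither operation applies. Each operation lowers the number of items, so every instance can be reduced to an irreducible one.

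**Lemma 1.** *Neither operation decreases $\Delta$ or $\Delta^{CSP}$.*

**Proof.** Merging preserves the volume, and every integer solution of the new instance is one of the old instance. Deletion lowers the volume by one, and every integer solution of the new instance can be extended by a group consisting of the deleted item. □

**Lemma 2.** *In an irreducible instance, the items whose denominators divide a given $n\in\mathbb N$ have volume at most $2\ln n$.*

**Proof.** Let $p_1<\dots<p_w$ be the prime factors of $n$, so that $p_j\ge j+1$. A denominator with least prime factor $p_i$ occurs at most $p_i-1$ times. Hence the divisors of $n$ with this least prime factor contribute at most

$$(p_i-1)\Big(\sum_{a\ge1}p_i^{-a}\Big)\prod_{j>i}\frac{p_j}{p_j-1}\le\prod_{j=i+1}^w\frac{j+1}{j}=\frac{w+1}{i+1}.$$

The sum over $i$ is at most $(w+1)\ln(w+1)\le2\ln((w+1)!)\le2\ln n$. □

### 4.2 Adjusters and Balanced Partitions

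Let $T\ge T_0$, where $T_0$ is a sufficiently large absolute constant, and put

$$R=R(T):=\lceil10^6\ln^2T\rceil .$$

In particular, $R\le T$. An item is *$T$-small* if its length is at most $1/(6R)$.

**Definition 3.** A multiset $S$ of $T$-small items is a *$T$-adjuster* if $v(S)\le1/100$ and, for every real $x$ with $|x|\le1/(6R)$, some $S'\subseteq S$ satisfies

$$\big|v(S')-v(S)/2-x\big|\le1/T.$$

For real $t\in[R,T]$, let $E_T[t]$ consist of those $T$-small items of $E$ whose denominator has no multiple in the open interval $(t-R,t+R)$.

**Lemma 3.** *Let $E$ be divisible. If $v(E_T[t])\ge1$ for all $t\in[R,T]$, then $E$ contains a $T$-adjuster.*

**Proof.** For any $t\in[R,T]$, items of $E_T[t]$ can be joined into a short block whose length $\beta$ satisfies $\|t\beta\|\ge1/4$. A potential function shows that $O(\ln^2T)$ suitably chosen blocks handle all $t$ simultaneously. Fourier inversion then yields the required subsums. The complete argument is given in the appendix. □

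Each adjuster has volume at most $1/100$. Applying the lemma repeatedly, we obtain for every $W\ge2$:

$$v(E_T[t])\ge W\ \text{ for all }t\in[R,T]\quad\Longrightarrow\quad E\text{ contains at least }50W\text{ disjoint }T\text{-adjusters}.\tag{2}$$

**Lemma 4.** *Let $E$ be divisible, without items of length one, and let $V=v(E)$ satisfy $100\le V\le T/4$. Suppose that the items which are not $T$-small have volume at most $V/10$, and that $E$ contains at least $V+1$ disjoint $T$-adjusters. Then $\Gamma(E)<1+4V/T$.*

**Proof.** Let $k$ be an integer with $|k-V|<2$, and put $\lambda=V/k\in[0.98,1.03]$. We first partition $E$ into $k$ groups whose volumes differ from $\lambda$ by at most $2/T$.

Reserve disjoint adjusters $S_1,\dots,S_{k-1}$. For the moment, count one half of $v(S_j)$ towards the load of group $j$ and the other half towards that of group $j+1$. Every load is then at most $1/100$.

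Next, insert the items which are not $T$-small, always into a group of least load. Before each insertion, that load is at most $1/100+\lambda/10$. Since the items have length at most $1/2$, all loads stay below $0.7$.

For $j=1,\dots,k-1$, add unreserved small items to group $j$ until the total load of the first $j$ groups reaches $j\lambda$. The items do not run out, because all later groups still have load below $\lambda$. Put the remaining unreserved items into group $k$. For $j<k$, the first $j$ groups now have total load $j\lambda+x_j$ with $0\le x_j\le1/(6R)$.

Finally, give group $j$ a subset of $S_j$ whose volume is within $1/T$ of $v(S_j)/2-x_j$, and give the rest of $S_j$ to group $j+1$. For every $j$, the first $j$ groups then have total volume within $1/T$ of $j\lambda$. This is the desired partition.

Put $\delta=4V/T\le1$. For $k=\lfloor V-\delta\rfloor$ we have $\lambda-1\ge\delta/k\ge2/T$, so every group has volume at least one. Hence $\Delta(E)\le V-k<1+\delta$.

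For $k=\lceil V+\delta\rceil$ we have $1-\lambda\ge\delta/k\ge2/T$, so every group has volume at most one. Hence $\Delta^{CSP}(E)\le k-V<1+\delta$. □

### 4.3 The Structure Theorem

The bound of Lemma 4 grows with the volume. The reductions of Subsection 4.1 remove this dependence: an irreducible instance either has small volume or provides its own adjusters, of much higher precision.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $\Lambda=\ln(e/\varepsilon)$, and let $E$ be a divisible instance with $\Gamma(E)\ge1+\varepsilon$. Then there is a set $J$ of consecutive positive integers with*

$$|J|\le C\Lambda^2\qquad\text{and}\qquad\max J\le C\Lambda^3/\varepsilon$$

*such that the items whose denominators divide no element of $J$ have volume at most $C\Lambda^3$.*

**Proof.** Put $T=C_0\Lambda^3/\varepsilon$ and $W=10^8\ln^3T$. Since $\ln T\le(4+\ln C_0)\Lambda$, a sufficiently large absolute constant $C_0$ ensures

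$$T\ge T_0\qquad\text{and}\qquad80W\le\varepsilon T.\tag{3}$$

It suffices to find $t\in[R,T]$ with $v(E_T[t])<W$. Indeed, let $J$ then consist of the $6R$ integers following $\lfloor t-R\rfloor$. It contains all integers of $(t-R,t+R)$, and it contains a multiple of every $q<6R$. Hence an item whose denominator divides no element of $J$ belongs to $E_T[t]$, and all three bounds follow.

Suppose, to the contrary, that $v(E_T[t])\ge W$ for all $t\in[R,T]$. By (2), we can choose $\lceil21W\rceil$ disjoint $T$-adjusters. Their total volume is less than $W$. Add further $T$-small items to obtain a multiset $A\subseteq E$ with $W-1\le v(A)\le W$.

Leave $A$ untouched and reduce the rest of $E$ to an irreducible instance $B$. Put $E'=A\cup B$ and $V=v(E')$. By Lemma 1, $\Gamma(E')\ge1+\varepsilon$. We distinguish two cases.

**Case 1:** $V\le20W$.

All items of $E'$ which are not $T$-small belong to $B$. They have fewer than $6R$ types, each of volume less than one. Their volume is thus at most $6R\le(W-1)/10\le V/10$. Moreover, $A$ contains at least $V+1$ disjoint adjusters, and $100\le V\le T/4$ by (3). Lemma 4 gives

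$$\Gamma(E')<1+80W/T\le1+\varepsilon,$$

a contradiction.

**Case 2:** $V>20W$.

Put $T'=TV$ and $R'=R(T')$, and let $t\in[R',T']$. The interval $(t-R',t+R')$ contains at most $2R'$ integers, all positive and at most $2T'$. The items of $B$ which are not $T'$-small have volume at most $6R'$. Together with Lemma 2, this shows that the items of $B$ outside $B_{T'}[t]$ have volume at most

$$6R'+4R'\ln(2T')\le10^7\ln^3(TV)\le4\cdot10^7(\ln^3T+\ln^3V)\le\frac V{20}.\tag{4}$$

In the last step, the first summand equals $0.4W\le V/50$. The second is at most $V/50$ because $V>20W$ and $T_0$ is large.

As $v(A)\le V/20$, we obtain $v(B_{T'}[t])\ge0.9V$ for every such $t$. By (2), $E'$ contains at least $V+1$ disjoint $T'$-adjusters. By (4), its items which are not $T'$-small have volume at most $v(A)+6R'\le V/10$. Lemma 4, applied with $T'$, yields

$$\Gamma(E')<1+4V/T'=1+4/T\le1+\varepsilon.$$

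This contradiction completes the proof. □

## 5 CONSEQUENCES FOR THE WORST-CASE GAP

### 5.1 A Construction Principle with Many Item Types

The following instances have a gap above one although they may contain every divisor of a large integer as a denominator, in any quantity.

**Proposition 1.** *Let $N>1$ be coprime to $6$. Take an odd number of items $1/2$, a number of items $1/3$ congruent to $2$ modulo $3$, and arbitrary items whose denominators are proper divisors of $N$. Then there is a residue class modulo $N$ such that adding any number of items $1/N$ from this class gives an instance $E$ with*

$$\Delta(E)\ge1+\frac1{6N}\ \text{ if }N\equiv1\ (\mathrm{mod}\ 6),\qquad\Delta^{CSP}(E)\ge1+\frac1{6N}\ \text{ if }N\equiv-1\ (\mathrm{mod}\ 6).$$

**Proof.** Write $N\equiv s\pmod6$ with $s=\pm1$. The halves and thirds have volume congruent to $1/6$ modulo one, and all other lengths are multiples of $1/N$. Hence $Nv(E)\equiv s/6\pmod1$. A suitable residue class for the number of items $1/N$ therefore gives

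$$v(E)=k+\frac{s}{6N}\qquad\text{with }k\in\mathbb N.$$

Suppose that $k$ objects can be built (if $s=1$), or that $k$ groups suffice for the CSP (if $s=-1$). After distributing any unused items, we have a partition into $k$ groups, each of volume $1+sw$ for some $w\in[0,1/(6N)]$.

One group contains an odd number of halves. The volume $\sigma$ of its halves and thirds is an odd multiple of $1/6$ with $1/2\le\sigma<7/6$, so $\sigma\in\{1/2,5/6\}$. For this group,

$$sNw\equiv N\sigma\equiv s\sigma\pmod1.$$

This is impossible, since $0\le Nw\le1/6$. Hence the integer optimum is at most $k-1$ for $s=1$, and at least $k+1$ for $s=-1$. □

**Remark 1.** Take $\varepsilon=1/(6N)$ and a very large number of items $1/N$. Then the set $J$ of Theorem 1 has to contain a multiple of $N$. So the bound on $\max J$ is optimal up to the factor $O(\Lambda^3)$.

### 5.2 Sharp Asymptotics

We need one observation on the divisor function. By (1), $\ln H(K)\le\ln^2K$ for large $K$.

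**Lemma 5.** *Let $K$ be large, $n\le\exp(\ln^3K)$ and $d(n)\ge K/\ln^5K$. Then there is an integer $u\le\exp(O((\ln\ln K)^2))$, coprime to $6n$, with $d(nu)\ge3K$.*

**Proof.** Let $u$ be the product of the first $\lceil\log_2(3\ln^5K)\rceil$ primes not dividing $6n$. Each of them doubles the number of divisors. As $6n$ has $O(\ln^3K)$ prime factors and the $i$-th prime is $O(i^2)$, these primes are $O(\ln^6K)$. □

**Theorem 2.** *For $K\in\mathbb N$, let $\mathcal T_K$ be any of the following classes of divisible instances:*

*(a) the well supplied instances with exactly $K$ item types,*

*(b) the residual instances with $z_c^*(E)\ge K$,*

*(c) all instances with $\mu(E)\ge K$.*

*There is an absolute constant $C_1$ such that, for all large $K$,*

$$\frac{e^{-C_1(\ln\ln K)^2}}{H(K)}\ \le\ \sup_{E\in\mathcal T_K}\Delta(E)-1\ \le\ \frac{e^{C_1(\ln\ln K)^2}}{H(K)}.$$

*In particular, the worst gap is $1+K^{-(1+o(1))\log_2\ln K}$. The same holds for $\Delta^{CSP}$.*

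**Proof.** Class (c) contains the other two. It is therefore enough to prove the upper bound for (c) and the lower bound for (a) and (b). The asymptotic formula then follows from (1).

**Part 1: The upper bound.** Let $\mu(E)\ge K$ and $\Gamma(E)=1+\varepsilon$. We have $\varepsilon\le1$ by [9], and we may assume $\varepsilon>1/H(K)$. Then $\Lambda\le1+\ln^2K$.

Take $J$ from Theorem 1. An item type whose denominator divides an element of $J$ contributes at most one to $\mu(E)$. All other types together contribute at most their volume. Consequently,

$$K\le\sum_{n\in J}d(n)+C\Lambda^3.$$

For large $K$, some $n\in J$ therefore satisfies $d(n)\ge K/\ln^5K$. Also $n\le C\Lambda^3/\varepsilon\le\exp(\ln^3K)$. With $u$ from Lemma 5, we obtain

$$H(K)\le nu\le C\Lambda^3u/\varepsilon,$$

which is the required bound on $\varepsilon$.

**Part 2: The lower bound.** Write $H(K)=2^a3^bn$ with $n$ coprime to $6$. Since $a,b\le2\ln^2K$,

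$$d(n)\ge\frac{K}{(a+1)(b+1)}\ge\frac K{\ln^5K}.$$

Take $u$ from Lemma 5. Of the numbers $nu$ and $5nu$, one is congruent to $1$ and the other to $-1$ modulo $6$. Let $N$ be the one that Proposition 1 requires for the problem under consideration. Then $d(N)\ge3K$ and $N\le5uH(K)$.

For (a), use the denominators $2$, $3$, $N$ and $K-3$ further divisors $q>1$ of $N$. Choose every availability at least as large as its denominator, subject to the congruences of Proposition 1.

For (b), take one half, two thirds, and $q-1$ items $1/q$ for every divisor $q$ of $N$ with $1<q<N$. Add fewer than $N$ items $1/N$, as prescribed by Proposition 1. This instance is residual, and its volume is at least $(3K-2)/2\ge K$.

In both cases, the gap is at least $1+1/(30uH(K))$. □

**Remark 2.** Consider a well supplied divisible instance with $m$ types. By Theorem 2, $z^*(E)=\lfloor l^\top b/L\rfloor$ whenever the fractional part of $l^\top b/L$ exceeds a threshold of the form $m^{o(1)}/H(m)$. By the instances in Part 2, this threshold is optimal up to the factor $m^{o(1)}$.

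### 5.3 Instances without Exact Patterns

The decay in Theorem 2 becomes much faster if no object can be built without waste.

**Corollary 1.** *There are absolute constants $C_2,c>0$ such that the following holds for every divisible instance $E$.*

1. *If $\Gamma(E)\ge1+\varepsilon$ with $0<\varepsilon\le1$, then every irreducible instance obtained from $E$ has LP value at most $C_2\ln^3(e/\varepsilon)$.*
2. *If no submultiset of $E$ has volume exactly one, then $\Gamma(E)\le1+\exp(1-c\,z_c^*(E)^{1/3})$.*

**Proof.** Let $B$ be an irreducible instance obtained from $E$. By Lemma 1, Theorem 1 applies to $B$. Lemma 2 then gives

$$v(B)\le C\Lambda^3+2|J|\ln(\max J)=O(\Lambda^3).$$

Under the assumption of the second part, the reduction never meets an item of length one, so $v(B)=z_c^*(E)$. If $\Gamma(E)>1$, apply the first part with $\varepsilon=\Gamma(E)-1$ and solve for $\varepsilon$. □

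**Remark 3.** The exponent $1/3$ cannot be replaced by a number greater than one. To see this, we extend the construction of [12, Subsect. 6.2]; see also [10] for examples with many types.

Let $N$ be the product of the first $r\ge2$ primes, and take $p-1$ items $1/p$ for each of them. Their volume $S$ exceeds one and is not an integer, so its fractional part $\{S\}$ is at least $1/N$. Since $(N+1)S\equiv S\pmod1$, we can add at most $N$ items $1/(N+1)$ so that the total volume has fractional part $\{S\}/(N+1)$. No submultiset has volume one, because the denominators are pairwise coprime and each type has volume less than one.

An object whose items of the first $r$ types have volume $\sigma$ has length at least $1+\sigma/(N+1)$. For $\sigma<1$, this follows from $(N+1)\sigma\equiv\sigma\pmod1$. For $\sigma>1$, it follows from $\sigma\ge1+1/N$. A partition into objects thus wastes at least $S/(N+1)>\{S\}/(N+1)$, and hence

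$$\Delta(E)\ge1+\frac1{N(N+1)}\ge1+e^{-O(r\ln r)},\qquad\text{while }z_c^*(E)\ge r/2.$$

## 6 WEAKLY DIVISIBLE INSTANCES POSSESS THE IRDP

Following [12], an instance is *weakly divisible* if $l_m\mid l_{m-1}\mid\dots\mid l_1$. The target $L$ is arbitrary, and we return to unscaled lengths. For the CSP, integer rounding for such instances is due to Marcotte [8].

We use a standard fact about these lengths, cf. [2]:

**(F)** If the lengths form a divisibility chain and all divide $M$, then every collection of total length at least $M$ has a subcollection of total length exactly $M$.

Indeed, if the items are taken in nonincreasing order, the missing length is always a multiple of the next item.

**Theorem 3.** *Every weakly divisible skiving stock instance has the IRDP.*

**Proof.** We use induction on $m$, allowing items longer than the target. The case $m=1$ is clear. Let $m\ge2$ and $z=\lfloor z_c^*(E)\rfloor$, and fix a feasible continuous solution $x$ of value $z$. Write $L=hl_1+r$ with $h\in\mathbb Z_+$ and $0<r\le l_1$. Items of type $1$ are called long, and all others short. If $b_1\ge(h+1)z$, the long items alone give $z$ objects. Two cases remain.

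**Case 1:** $hz\le b_1<(h+1)z$.

Put $y=(h+1)z-b_1\le z$. In a pattern with $a_1\le h$, the short items have total length at least $(h-a_1)l_1+r$. By (F), they split into $h+1-a_1$ groups of length at least $r$. So the instance of short items with target $r$ has LP value at least $\sum_jx_j(h+1-a_1^j)\ge y$.

By induction, $y$ disjoint groups of short items of length at least $r$ exist. Add $h$ long items to each of them, and build $z-y$ further objects from $h+1$ long items each. This uses exactly $b_1$ long items.

**Case 2:** $b_1<hz$.

Cut every long item into pieces of length $l_2$. The LP value does not decrease, so by induction the new instance admits $z$ objects. By (F), each object splits into a part of length exactly $hl_1$ and a remainder of length at least $r$. Let $U$ be the union of the exact parts.

Suppose that $U$ contains items shorter than $l_2$, while some item of length $l_2$ lies outside $U$. The total length of these shorter items is a positive multiple of $l_2$. By (F), some of them have total length $l_2$ and can be exchanged for the outside item. This changes neither the length of $U$ nor that of a remainder.

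After finitely many exchanges, $U$ contains all items of length $l_2$, or only such items. Either way, it contains at least $b_1l_1/l_2$ of them, so all long items can be reassembled inside $U$. By (F), $U$ again splits into $z$ parts of length $hl_1$. Together with the remainders, they form $z$ objects of $E$. □

## 7 CONCLUSIONS

We have shown that, in the divisible case, a gap above one forces all but a small volume of the denominators onto the divisors of a few consecutive integers. Up to logarithmic losses, the arithmetic feature of the construction in [12] is therefore unavoidable, for skiving as well as for cutting. This led to sharp asymptotics for the worst gap of well supplied and of residual instances, in terms of highly composite numbers. We also established the IRDP for weakly divisible skiving instances.

Several questions remain open. We do not know the best powers of $\Lambda$ in Theorem 1. In Corollary 1, the best exponent lies between $1/3$ and $1$, and this problem is closely related to the question of Erdős and Graham studied in [7]. Finally, we have not decided whether $22/21$ is the supremum of the skiving gap over all divisible instances. By Lemma 1 and Corollary 1, a counterexample could be chosen with LP value below an absolute constant, but our constant is far too large for an enumeration.

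## APPENDIX: PROOF OF LEMMA 3

We select disjoint multisets of $T$-small items, called *blocks*. Their union will be the adjuster.

**Part 1: A block for a given frequency.**

Suppose that the blocks selected so far have total volume at most $1/200$, and let $t\in[R,T]$. We claim that the unused items contain a block whose volume $\beta$ satisfies

$$\beta\le\frac1{2R}\qquad\text{and}\qquad\|t\beta\|\ge\frac14.\tag{5}$$

For an item $1/q$ of $E_T[t]$, write $t/q\equiv\theta\pmod1$ with $|\theta|\le1/2$. By the definition of $E_T[t]$, we have $|\theta|\ge R/q$. For one of the two signs of $\theta$, the unused items of $E_T[t]$ with that sign have volume at least $0.49$. Their values $|\theta|$ thus add up to more than $1/4$.

Collect such items until the sum of the values $|\theta|$ first reaches $1/4$. This sum then lies in $[1/4,3/4]$, which gives $\|t\beta\|\ge1/4$. The volume collected before the last item is less than $1/(4R)$, and the last item has length at most $1/(6R)$. This proves (5).

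**Part 2: Blocks for all frequencies.**

A *stage* starts with an empty list of blocks. Let $\beta_1,\dots,\beta_j$ be the volumes in its current list. If some $t^*\in[R,T]$ satisfies $\sum_{i\le j}\|t^*\beta_i\|^2<1$, append a block for $t^*$ as in Part 1. Otherwise the stage ends.

To bound the length of a stage, put

$$Q(t)=\frac{t^2}{T^2}+\sum_{i\le j}\|t\beta_i\|^2,\qquad F(t)=e^{-Q(t)},\qquad\Phi=\int_{\mathbb R}F(t)\,dt.$$

Choosing representatives of least absolute value modulo one shows that

$$\|y+y'\|^2+\|y-y'\|^2\le2\|y\|^2+2\|y'\|^2.$$

Hence $Q(t+t^*)+Q(t-t^*)\le2Q(t)+2Q(t^*)$. Since $Q(t^*)\le2$, the inequality of arithmetic and geometric means gives

$$F(t+t^*)+F(t-t^*)\ge2e^{-2}F(t).\tag{6}$$

Let $\beta$ be the volume of the new block, and let $G=\{t\in\mathbb R\mid\|t\beta\|<1/8\}$. By (5), both $G+t^*$ and $G-t^*$ are disjoint from $G$. Integrating (6) over $G$ therefore yields

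$$\int_{\mathbb R\setminus G}F\ge e^{-2}\int_GF,\qquad\text{and so}\qquad\int_{\mathbb R\setminus G}F\ge\frac\Phi9.$$

Appending the block never increases $F$, and outside $G$ it multiplies $F$ by at most $e^{-1/64}\le1-1/65$. Thus $\Phi$ is multiplied by at most $1-1/600$.

Initially, $\Phi=\sqrt\pi\,T$. As long as the selected volume is at most $1/100$, we have $Q(t)\le(T^{-2}+10^{-4})t^2\le t^2$, and hence $\Phi\ge\sqrt\pi$. A stage consequently has at most $600\ln T$ blocks.

We perform $\lceil\ln T\rceil\le2\ln T$ stages, always with unused items. They contain at most $1200\ln^2T$ blocks, whose total volume is at most

$$\frac{1200\ln^2T}{2R}\le6\cdot10^{-4}.$$

Inductively, the volume conditions used above therefore hold at every step, and all stages can be completed.

Let $S$ be the union of all blocks, and let $\beta_1,\dots,\beta_\nu$ now denote all their volumes. Then $v(S)\le1/100$ and

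$$\sum_{i=1}^\nu\|t\beta_i\|^2\ge\ln T\qquad\text{for }R\le|t|\le T.\tag{7}$$

**Part 3: The subsums of $S$.**

Let $S'$ contain each block independently with probability $1/2$, and put $X=v(S')-v(S)/2$. Then

$$\varphi(t):=\mathbb E\,e^{2\pi itX}=\prod_{i=1}^\nu\cos(\pi t\beta_i).$$

This function has three properties:

- For $|t|\le R$, we have $\varphi(t)\ge0$, because $|t\beta_i|\le1/2$.
- For $|t|\le1$, we have $\varphi(t)=\mathbb E\cos(2\pi tX)\ge1/2$, because $|X|\le1/200$.
- For $R\le|t|\le T$, we have $|\varphi(t)|\le T^{-4}$, by (7) and $|\cos\pi y|\le e^{-4\|y\|^2}$.

We use the Selberg minorant of the interval $[-1,1]$, cf. [15]. For $|u|\le1$, put $h(u)=1-|u|+\sin(2\pi|u|)/(2\pi)$. Direct integration gives

$$g(y):=\int_{-1}^1h(u)e^{2\pi iuy}\,du=\frac{\sin^2(\pi y)}{\pi^2y^2(1-y^2)}.$$

In particular, $g(y)\le0$ for $|y|>1$. Moreover, $h$ decreases from $1$ to $0$ on $[0,1]$, and $h(1/2)=1/2$.

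Now let $|x|\le1/(6R)$. Then

$$T\cdot\mathbb E\,g\big(T(X-x)\big)=\int_{-T}^Th(t/T)\,\varphi(t)\cos(2\pi tx)\,dt.$$

For $|t|\le R$, the cosine is at least $1/2$, so the integrand is nonnegative. For $|t|\le1$, the integrand is at least $1/8$. The remaining range contributes at most $2T^{-3}$ in absolute value. Hence the integral is at least $1/4-2T^{-3}>0$.

Some outcome must therefore satisfy $g(T(X-x))>0$, which implies $|X-x|\le1/T$. Thus $S$ is a $T$-adjuster. □
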